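\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Existence and Nonexistence of Fixed-order Predictors for Discrete-time Markov Jump Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic plant with input delay $d$ can be handled by a predictor and a Riccati equation whose sizes do not depend on $d$. The same is true under white multiplicative noise. This paper determines when it is true for mean square stabilization of a Markov jump linear system (MJLS) with observed state and mode and an ergodic mode chain. It is true for all plants if and only if the transition matrix has no eigenvalue other than $0$ and $1$. For any other ergodic chain, take at least two inputs and any state dimension above a constant that depends only on the chain. Then every exact stabilizability test made of polynomial equations and inequalities of degree $d^{O(1)}$ needs $\Omega(d/\log d)$ unknowns, and some stabilizable plants need a predictor of order $\Omega(d/\log d)$. Both bounds are sharp up to the logarithm. The obstruction disappears if a small loss is accepted. For every ergodic chain, plant and delay, predictors of order $O(\log^2(1/\varepsilon))$, scheduled on a clock, the present mode and one past mode, achieve every decay rate above $(1+\varepsilon)^2$ times the optimal one.

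\bigskip
\noindent\textbf{Keywords:} Stabilization, predictor feedback, algebraic Riccati equation, Markov jump linear system, input delay, algebraic degree.
\end{abstract}

\section{Introduction}

In a networked control loop the command arrives late, and the state of the channel is correlated from one step to the next. The natural model is an MJLS with input delay. Without delay, mean square stabilization of an MJLS is well understood through coupled algebraic Riccati equations (CAREs) \cite{CWC86,CFM05}. A delay of $d$ steps can be removed by adding the pending inputs to the state, but the CARE then has on the order of $d^2$ scalar unknowns. A main purpose of a theory of input delay is to avoid this growth.

For deterministic plants the growth is avoided completely. The Smith predictor \cite{Smith59}, finite spectrum assignment \cite{MO79} and the reduction method \cite{Art82} lead to a design problem of the size of the plant, in which $d$ appears only as an exponent. Zhang, Li, Xu and Fu \cite{ZLXF15} showed that this survives white multiplicative noise. Their controller feeds back the conditional mean of the future state, and their necessary and sufficient condition has a number of unknowns independent of $d$.

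Han, Li and Zhang took up Markov jumps in \cite{HLZ18} for a finite horizon and in \cite{HLZ19} for an infinite horizon. The latter paper is our starting point. Markovian packet losses were treated along the same lines in \cite{LHZ18,LLZ20}. In \cite{HLZ18,HLZ19,LHZ18} each pending input has its own gain equation, so the number of unknowns is proportional to $d$. It is observed in \cite{LHZ18} that the equations collapse to the predictor of \cite{ZLXF15} when the losses are independent. Conditions of fixed size are also known for time-invariant control over channels with a random finite impulse response \cite{LLS24}. Designs for switching plants based on an averaged or nominal predictor require the modes to be close to one another \cite{Avg24,ZCYL26}. To our knowledge, it has not been decided whether the growth with $d$ in the Markov case comes from the methods or from the problem.

This paper decides the question for every ergodic mode chain, when the state and the mode are observed. There are three results.

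1) If the transition matrix has no eigenvalue other than $0$ and $1$, then a CARE of size independent of $d$ is necessary and sufficient for stabilizability. For positive definite weights it gives the optimal controller, which is a predictor of fixed order (Theorem 1).

2) For every ergodic chain, a CARE and a predictor of order $O(\log^2(1/\varepsilon))$ come within a factor $(1+\varepsilon)^2$ of the optimal decay rate. The order is independent of $d$ and of the entries of the plant. The gains use a clock and one past mode in addition to the present mode (Theorem 2).

3) If an ergodic transition matrix has an eigenvalue other than $0$ and $1$, no exact theory of fixed size exists. For at least two inputs and a sufficiently large fixed state dimension, any description of the stabilizable plants by polynomial inequalities in their entries has degree at least $2^{d-1}$. Hence a Riccati equation or matrix inequality of degree $d^{O(1)}$ that is necessary and sufficient must have $\Omega(d/\log d)$ unknowns, and predictors of order $o(d/\log d)$ miss some stabilizable plants (Theorem 3).

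Thus a number of unknowns proportional to $d$, as in \cite{HLZ19}, cannot be improved in general by more than a logarithm. The third result covers every ergodic two-mode chain other than the independent ones. Its proof shows that correlated modes let an input delay act as a state delay, which brings in the spectral factor of a polynomial of degree $d$.

Several ideas are borrowed. The Lyapunov function for Theorem 1 is modeled on \cite{ZLXF15}. Comparing a mixing process with independent blocks is classical in probability; see \cite{Bra05} for the mixing conditions involved. Lemma 4 is a mean square small gain argument in the spirit of \cite{WB71,Elia05}, carried out for all adapted controls. The exponential algebraic degree of generic spectral factorization is familiar from \cite{AHKY09}, and quantifier elimination was used in \cite{GPT13} to bound the size of semidefinite lifts from below. None of our proofs relies on \cite{HLZ18,HLZ19}.

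Section 2 formulates the problem and recalls two known facts. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendices.

Notations: A prime denotes the transpose, and $X\ge0$ ($X>0$) means that $X$ is symmetric and positive semi-definite (definite). For random sequences, $\langle v,w\rangle=\sum_{k\ge0}\E[v(k)'w(k)]$ and $\|w\|^2=\langle w,w\rangle$. A function $f$ of the mode is identified with a column vector, so that $(\Pi f)(i)=\sum_j\lambda_{ij}f(j)$ for a transition matrix $\Pi=(\lambda_{ij})$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $d\ge1$. The mode $\theta(k)$ is a Markov chain on $\Theta=\{1,\dots,L\}$ with irreducible transition matrix $\Pi=(\lambda_{ij})$ and stationary law $\pi$. The initial data $\theta(0),x(0),u(-d),\dots,u(-1)$ are deterministic and arbitrary. Let $\G_k$ be generated by $\theta(0),\dots,\theta(k)$. A control is admissible if each $u(k)$ is $\G_k$-measurable. We call $(A,B)=(A_i,B_i)_{i\in\Theta}$ the plant. The cost is
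\begin{equation}\label{cost}
J=\sum_{k=0}^\infty\E[x(k)'Qx(k)+u(k)'Ru(k)],\qquad Q>0,\quad R>0.
\end{equation}

\begin{definition}
The plant is (mean square) stabilizable at delay $d$ if some controller
\begin{equation}\label{ctrl}
u(k)=-K^0_{\theta(k)}x(k)-\sum_{j=1}^dK^j_{\theta(k)}u(k-j)
\end{equation}
gives $\E(|x(k)|^2+|u(k)|^2)\to0$ for all initial data. For fixed $\Pi,n,m$, the set of such plants is denoted by $\Sigma_d$.
\end{definition}

\begin{definition}
The controller \eqref{ctrl} is a predictor of order at most $\nu$ if there are real numbers $c_0,\dots,c_\nu$, not all zero, such that
\begin{equation}\label{rec}
\sum_{t=0}^\nu c_tK_i^{j+t}=0\qquad\text{for all }i\text{ and }1\le j\le d-\nu.
\end{equation}
The same term is used when the gains are scheduled on another finite-valued signal in place of $\theta(k)$.
\end{definition}

By the Cayley--Hamilton theorem, \eqref{rec} holds whenever $K_i^j=U_iF^{j-1}V_i$ with a $\nu\times\nu$ matrix $F$. The internal model $F$ is arbitrary and may depend on $d$. The classical predictor has $K^j=KA^{j-1}B$ and order at most $n$. Every controller \eqref{ctrl} has order at most $d$.

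\begin{definition}
An exact test for $\Sigma_d$ with $q$ unknowns and degree $\Delta$ is a finite Boolean combination $\mathcal P(A,B,y)$ of real polynomial equations and inequalities, each of total degree at most $\Delta$ in $y\in\mathbb R^q$ and the entries of the plant, such that
\[
(A,B)\in\Sigma_d\iff\mathcal P(A,B,y)\text{ holds for some }y\in\mathbb R^q.
\]
\end{definition}

The number of polynomials is unrestricted, and their coefficients may depend on $\Pi$ and $d$ in any way. Solvability of a Riccati equation under definiteness conditions has this form, and so does feasibility of a linear or bilinear matrix inequality. Coefficients such as $A_i^d$, or sums of products along mode paths of length $d$, have degree $O(d)$.

\medskip
\textbf{Problem 1}: Find the chains for which, for all $n$ and $m$, predictors of order bounded in $d$ stabilize all of $\Sigma_d$. Find also those for which $\Sigma_d$ has exact tests of degree $d^{O(1)}$ with a bounded number of unknowns.
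\medskip

We use the following two assumptions. Each result says which one it needs.

\begin{assumption}
$\Pi$ is ergodic, that is, irreducible and aperiodic.
\end{assumption}

Let $p$ be the period of $\Pi$, let $C_c$, $c\in\mathbb Z/p\mathbb Z$, be its cyclic classes, and put $\mu_i=p\pi_i$. Then $\mu$ is a probability law on each class.

\begin{assumption}
$\Pi$ is irreducible and has finite memory $r\ge1$: $(\Pi^r)_{ij}=\mu_j$ whenever $i\in C_c$ and $j\in C_{c+r}$.
\end{assumption}

An ergodic chain has finite memory if and only if $\Pi-\mathbf 1\pi$ is nilpotent. This says that $\Pi$ has no eigenvalue other than $0$ and $1$, and one can then take $r=L$. Periodic chains are allowed in Assumption 2 because Theorem 2 uses them.

\subsection{Preliminaries}

\begin{lemma}
A plant is stabilizable if and only if, for all initial data, some admissible control gives $\|x\|+\|u\|<\infty$. For fixed $\Pi,n,m$, the statement that \eqref{ctrl} stabilizes \eqref{sys} is a finite system of polynomial inequalities of degree $O(d^4)$ in the plant and the gains.
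\end{lemma}
\emph{Proof}. Apply the delay-free theory \cite[Chapters 3 and 4]{CFM05} to $\col\{x(k),u(k-1),\dots,u(k-d)\}$. Mean square stability is exponential, which gives one implication. For the other, the finite horizon optimal costs with identity weights are increasing and bounded quadratic forms. Their limit solves the CARE, and its feedback has the form \eqref{ctrl} and finite cost. Finally, a closed loop is stable if and only if its second moment matrix is Schur stable. This matrix has order $L(n+md)^2$ and quadratic entries, so the Schur--Cohn inequalities have degree $O(d^4)$. \hfill$\square$

\begin{lemma}
There is an absolute constant $C$ with the following property. Let $\mathcal P(a,y)$ be a finite Boolean combination of real polynomial equations and inequalities of degree at most $\Delta$ in $a\in\mathbb R^2$ and $y\in\mathbb R^q$, where $\Delta\ge2$ and $q\ge1$. Then $\{a:\mathcal P(a,y)\text{ for some }y\}$ is described by such a combination in $a$ alone, of degree at most $\Delta^{Cq}$.
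\end{lemma}
\emph{Proof}. This is quantifier elimination for one block of quantifiers \cite[Theorem 14.16]{BPR06}. \hfill$\square$

\section{Main Results}

\subsection{Chains with finite memory}

Let Assumption 2 hold and let $d\ge2r+1$. We add only $r+1$ of the pending inputs to the state. Put $h=d-r-1$, $N=n+(r+1)m$ and
\[
\xi(k)=\col\{x(k),u(k-d),\dots,u(k-h-1)\}\in\mathbb R^N.
\]
Then $\xi(k+1)=\bar A_{\theta(k)}\xi(k)+\bar Bu(k-h)$, where
\[
\bar A_i\col\{x,v_0,\dots,v_r\}=\col\{A_ix+B_iv_0,v_1,\dots,v_r,0\},\qquad\bar B=\col\{0,\dots,0,I\}.
\]
Set $\bar Q=\diag\{Q,0\}$. Vectors in $\mathbb R^{NL}$ are divided into $L$ blocks, one for each mode. Let $\cA$ be the matrix whose block $(l,i)$ is $(\mu_i\lambda_{il}/\mu_l)\bar A_i$. Let $\cB_c$ be the block column with $\bar B$ in the blocks $i\in C_c$ and zero elsewhere. Let $\Psi_j^s$ be the $j$th block column of $\cA^s$, divided by $\mu_j$. The class $c_k$ of $\theta(k+h)$ is determined by $\theta(k)$. Define the predictor
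\begin{equation}\label{pred}
z(k)=\Psi^h_{\theta(k)}\xi(k)+\sum_{j=1}^h\cA^{j-1}\cB_{c_k-j+1}u(k-j).
\end{equation}
Its blocks outside $C_{c_k}$ vanish.

For a family $X=(X_1,\dots,X_L)$ of symmetric $N\times N$ matrices and a symmetric $NL\times NL$ matrix $Z$, write
\begin{align*}
\hat X&=\diag\{\mu_1X_1,\dots,\mu_LX_L\},&[X]_k&=\E[\xi(k)'X_{\theta(k)}\xi(k)],\\
\cL(X)_j&=\sum_l\lambda_{jl}\bar A_j'X_l\bar A_j,&D_s(j,l)&=\Psi_l^{s-1}\bar A_j-\Psi_j^s\quad(s>r),\\
\cM_s(Z)_j&=\sum_l\lambda_{jl}D_s(j,l)'ZD_s(j,l),&\cN_s(X)&=\cM_s(\hat X)\quad(s>r),
\end{align*}
and $\cN_r(X)_j=\cL^r(X)_j-(\Psi_j^r)'\hat X\Psi_j^r$.

\begin{lemma}
Let Assumption 2 hold and $d\ge2r+1$. For every admissible control, every $k\ge0$ and every $i\in C_{c_k}$, block $i$ of $z(k)$ equals $\E[\xi(k+h)\mid\G_k,\theta(k+h)=i]$. With $\bar z(k)=\cA z(k)+\cB_{c_k+1}u(k)$,
\begin{align}
[X]_{k+h}&=\E[z(k)'\hat Xz(k)]+\sum_{s=r}^h[\cN_s(X)]_{k+h-s},\label{id1}\\
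\E[z(k+1)'Zz(k+1)]&=\E[\bar z(k)'Z\bar z(k)]+[\cM_{h+1}(Z)]_k.\label{id2}
\end{align}
Moreover, $0\le\cN_s(X)\le\cL^s(X)$ for $X\ge0$ and $s\ge r$.
\end{lemma}
\emph{Proof}. See Appendix A.

We now introduce the CARE
\begin{align}
X&=\bar Q+\sum_{s=r}^h\cN_s(X)+\cM_{h+1}(Z),\label{are1}\\
Z&=\hat X+\cA'Z\cA-\sum_cK_c'W_cK_c,\label{are2}\\
W_c&=R+\cB_{c+1}'Z\cB_{c+1},\qquad W_cK_c=\cB_{c+1}'Z\cA.\label{are3}
\end{align}
By a solution we mean one with all $X_i\ge0$, with $Z\ge0$, and with $Z$ block diagonal with respect to the cyclic classes. The last condition is void when $p=1$.

\begin{theorem}
Let Assumption 2 hold and $d\ge2r+1$. Then \eqref{sys} is stabilizable if and only if \eqref{are1}--\eqref{are3} has a solution. For any solution, the controller
\begin{equation}\label{opt}
u(k)=-K_{c_k}z(k)
\end{equation}
stabilizes \eqref{sys} and minimizes \eqref{cost}. It is a predictor of order at most $NL+r+1$.
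\end{theorem}
\emph{Proof}. See Appendix B.

\begin{remark}
Since $D_s=\cA^{s-r-1}D_{r+1}$, the delay enters the CARE only through $\cA^{h-r}$ and $\sum_{0\le t<h-r}(\cA\otimes\cA)^t$. Both can be computed with $O(\log d)$ matrix multiplications.
\end{remark}

\subsection{Nearly optimal predictors for all ergodic chains}

Let Assumption 1 hold, let $0<\varepsilon<1/2$, and put $\beta=1+\varepsilon$. Let $M$ be the least positive integer such that
\begin{equation}\label{mix}
\beta^{-2}\le(\Pi^M)_{ij}/\pi_j\le\beta^2\qquad\text{for all }i,j.
\end{equation}
The powers of $\Pi$ converge geometrically, so $M=O(\log(1/\varepsilon))$. Define the extended mode
\[
\vartheta(k)=(s,\theta(k-s),\theta(k)),\qquad s=k\bmod M.
\]
Its values are the triples $(s,a,i)$ with $0\le s<M$ and $(\Pi^s)_{ai}>0$. There are at most $ML^2$ of them. Put
\[
H_s(a,i)=\sum_j(\Pi^{M-s})_{ij}\frac{\pi_j}{(\Pi^M)_{aj}},\qquad0\le s\le M.
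\]
The \emph{auxiliary chain} moves on these triples as follows. From $(s,a,i)$ it selects $l$ with probability $\lambda_{il}H_{s+1}(a,l)/H_s(a,i)$. It then goes to $(s+1,a,l)$ if $s+1<M$, and to $(0,l,l)$ otherwise. The plant matrices attached to $(s,a,i)$ are those of mode $i$. This chain is used only for design, and the true system is still driven by $\Pi$.

\begin{theorem}
Let Assumption 1 hold. The auxiliary chain satisfies Assumption 2 with $r=2M$. For any plant and any $d\ge4M+1$, form \eqref{are1}--\eqref{are3} for the auxiliary chain and the plant $(\beta A,B)$.

1) If $(\beta^2A,B)$ is stabilizable for the true chain, then this CARE has a solution.

2) If this CARE has a solution, let $K^0,\dots,K^d$ be the gains of \eqref{opt} written in the form \eqref{ctrl}. Then
\begin{equation}\label{near}
u(k)=-\beta^{-d-1}K^0_{\vartheta(k)}x(k)-\sum_{j=1}^d\beta^{-j}K^j_{\vartheta(k)}u(k-j)
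\end{equation}
gives $\|x\|+\|u\|<\infty$ in the true system \eqref{sys}, for all initial data.

The order of the matrices in the CARE and the order of the predictor \eqref{near} are $O(\log^2(1/\varepsilon))$, with a constant depending only on $\Pi,n,m$.
\end{theorem}
\emph{Proof}. See Appendix C.

\begin{remark}
The optimal decay rate is $\rho_d=\inf\{\rho>0:(A/\rho,B)\in\Sigma_d\}$. For any $\rho>(1+\varepsilon)^2\rho_d$, Theorem 2 applied to $(A/\rho,B)$ gives, after rescaling, a predictor with $\sum_k\rho^{-2k}\E|x(k)|^2<\infty$. For $d\le4M$ no construction is needed, since every controller has order at most $4M$.
\end{remark}

\subsection{The obstruction to an exact theory of fixed size}

Fix $\theta(0)$. Let $\cH$ be the Hilbert space of adapted scalar sequences $w$ with $\|w\|<\infty$, extended by zero to $k<0$. The shift $(Sw)(k)=w(k-1)$ is an isometry of $\cH$. By a \emph{filter} we mean a delay-free jump linear system, with an input and an output, whose state matrices have products that decay exponentially, uniformly over mode sequences. Series and parallel connections of filters are filters.

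\begin{lemma}
Consider a filter with input $u(k-d)\in\mathbb R^2$ and scalar output $e(k)$. Suppose that for every $\theta(0)$ and every $u=(u_1,u_2)\in\cH^2$, the output from zero initial state satisfies $e(0)=0$, $\E[e(k)\mid\G_{k-1}]=0$ for $k\ge1$, and
\begin{equation}\label{form}
\|e\|^2=\kappa\|u_2-Yu_1\|^2+\|\psi(S)u_1\|^2.
\end{equation}
Here $\kappa>0$, $Y$ is a linear operator on $\cH$, and $\psi$ is a fixed real polynomial without zeros in the closed unit disc. Then the plant formed by the filter and the scalar state
\begin{equation}\label{eta}
\eta(k+1)=2\eta(k)+u_1(k-d)+\delta e(k)
\end{equation}
is stabilizable if and only if $\delta^2\Gamma<1$, where $\Gamma=3\cdot4^{d-1}\psi(1/2)^2$.
\end{lemma}
\emph{Proof}. See Appendix D.

The next lemma is the main step. It produces a polynomial $\psi$ of degree $d$ from a filter whose dimension does not depend on $d$. For $\alpha>0$ write
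\[
P(\zeta)=\zeta^d+\zeta^{-d}+\alpha(\zeta+\zeta^{-1}).
\]
For $t>2+2\alpha$, the Fej\'er--Riesz theorem gives a real polynomial $\psi_t$, unique up to sign, with no zeros in the closed unit disc and with $\psi_t(\zeta)\psi_t(1/\zeta)=t-P(\zeta)$.

\begin{lemma}
Let Assumption 1 hold, and let $\Pi$ have an eigenvalue other than $0$ and $1$. There is an integer $n_0$, depending only on $\Pi$, with the following property. For all $d\ge2$ and $\alpha>0$ there are $t_0>2+2\alpha$ and filters of dimension $n_0-1$, indexed by $\gamma\in\mathbb R$, that satisfy the hypotheses of Lemma 4 with $\psi=\psi_{t_0+\gamma^2}$. Their state equations are affine in $\gamma$, and their output equations do not involve $\gamma$.
\end{lemma}
\emph{Proof}. See Appendix E.

\begin{lemma}
For every $d\ge2$ there is $\alpha>0$ such that $\Gamma(t)=3\cdot4^{d-1}\psi_t(1/2)^2$, $t>2+2\alpha$, is a real analytic function of degree at least $2^d$ over the field $\mathbb C(t)$.
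\end{lemma}
\emph{Proof}. See Appendix F.

We can now answer Problem 1.

\begin{theorem}
Let Assumption 1 hold.

1) Suppose that $\Pi$ has no eigenvalue other than $0$ and $1$. For all $n,m$ there are $\nu,q$, independent of $d$, such that every plant in $\Sigma_d$ is stabilized by a predictor of order at most $\nu$, and $\Sigma_d$ has an exact test with $q$ unknowns and degree $O(d)$.

2) Suppose that $\Pi$ has an eigenvalue other than $0$ and $1$. Let $n\ge n_0(\Pi)$, $m\ge2$ and $d\ge2$.
\begin{itemize}
\item[(a)] Every exact test for $\Sigma_d$ without unknowns has degree at least $2^{d-1}$.
\item[(b)] Every exact test with $q\ge1$ unknowns and degree $\Delta\ge2$ satisfies $q\log\Delta\ge b_0d$, where $b_0>0$ is an absolute constant.
\item[(c)] There is $b_1>0$, independent of $d$, such that for all large $d$ some plant in $\Sigma_d$ is stabilized by no predictor \eqref{ctrl} of order at most $b_1d/\log d$.
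\end{itemize}
\end{theorem}
\emph{Proof}. See Appendix G.

\begin{remark}
Taking all gains as unknowns in Lemma 1 gives an exact test with $O(d)$ unknowns and degree $O(d^4)$, and order $d$ always suffices. So (b) and (c) are sharp up to the factor $\log d$. An ergodic two-mode chain has eigenvalues $1$ and $\lambda_{11}-\lambda_{21}$. It therefore falls under 1) only when its rows are equal.
\end{remark}

\section{Numerical Examples}

\emph{Example 1}. Consider
\[
\Pi_1=\begin{bmatrix}1/2&1/2&0\\1/6&1/6&2/3\\1/3&1/3&1/3\end{bmatrix},\qquad
\Pi_2=\begin{bmatrix}0.9&0.1\\0.3&0.7\end{bmatrix}.
\]
Successive modes of $\Pi_1$ are dependent, but all entries of $\Pi_1^2$ equal $1/3$. Theorem 1 applies with $r=2$. The matrix $\Pi_2$, used in the example of \cite{HLZ19}, has the eigenvalue $0.6$. The class of plants driven by it falls under part 2) of Theorem 3.

\emph{Example 2}. A spectral factor of growing degree already appears with four states. Let $\theta(k)\in\{-1,1\}$ and $\E[\theta(k+1)\mid\G_k]=\lambda\theta(k)$, where $|\lambda|<1$. Take
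\[
A_\theta=\begin{bmatrix}\lambda&0&0&0\\\lambda&0&0&0\\\lambda\theta&0&0&0\\0&\delta\theta&-\delta\lambda&2\end{bmatrix},\qquad
B_\theta=\begin{bmatrix}\theta&0\\\theta&-1\\1&-\theta\\1&0\end{bmatrix}.
\]
The first three states form a filter with output $e=\theta x_2-\lambda x_3$, and the fourth obeys \eqref{eta}. The innovation $w(k)=\theta(k)-\lambda\theta(k-1)$ has conditional mean zero and conditional variance $1-\lambda^2$. From zero initial state, $e(k)=w(k)x_2(k)$ for $k\ge1$, and
\[
x_2(k+d+1)=\E[x_1(k+d+1)\mid\G_k]-u_2(k)+\sum_{i=0}^{d-1}\lambda^iw(k+d-i)\sum_{j=0}^iu_1(k-j).
\]
The innovations are orthogonal, so \eqref{form} holds with $\kappa=1-\lambda^2$ and
\[
|\psi(\zeta)|^2=(1-\lambda^2)^2\sum_{i=0}^{d-1}\lambda^{2i}|1+\zeta+\dots+\zeta^i|^2,\qquad|\zeta|=1.
\]
For $\lambda=0$ we have $\psi=1$, and the plant is stabilizable exactly when $3\cdot4^{d-1}\delta^2<1$. For $\lambda\ne0$ the degree of $\psi$ is $d-1$. Take $\lambda=2/3$. If $d=1$, then $\psi=5/9$ and the exact condition is $\delta^2<27/25$. If $d=2$, then $\psi=5(4+\zeta)/27$ and the exact condition is $\delta^2<3/25$.

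\section{Conclusion}

For an ergodic, observed mode chain, exact predictor and Riccati theories of size independent of the delay exist for all plants precisely when the chain has finite memory. For the other ergodic chains the size must grow almost linearly in the delay, although a fixed size comes within any prescribed factor of the optimal decay rate. The lower bound is proved for at least two inputs and a sufficiently large fixed state dimension. We do not know whether it holds for a single input, or whether the logarithm can be removed.

\appendix

\section{Proof of Lemma 3}

\emph{Proof}. By Assumption 2, the modes from time $k+r$ on are independent of $\G_k$. Their law is the same as if $\theta(k)$ had been drawn from $\mu$ on its class.

Let $\Phi(t,j)=\bar A_{\theta(t-1)}\cdots\bar A_{\theta(j)}$, with $\Phi(j,j)=I$. Multiplying out the blocks gives
\begin{equation}\label{blocks}
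(\cA^s)_{ij}=\frac{\mu_j}{\mu_i}\E[\Phi(s,0)\mathbf 1_{\{\theta(s)=i\}}\mid\theta(0)=j].
\end{equation}
So for $s\ge r$, block $i$ of $\Psi_j^s$ is $\E[\Phi(s,0)\mid\theta(0)=j,\theta(s)=i]$ if $i$ lies in the class reached at time $s$, and is zero otherwise. For $s>r$ the modes $\theta(1)$ and $\theta(s)$ are independent, and conditioning on $\theta(1)$ gives
\begin{equation}\label{center}
\sum_l\lambda_{jl}D_s(j,l)=0.
\end{equation}
For $X\ge0$, Jensen's inequality gives $(\Psi_j^s)'\hat X\Psi_j^s\le\cL^s(X)_j$ when $s\ge r$. Together with \eqref{center}, this proves $0\le\cN_s(X)\le\cL^s(X)$.

Put $t=k+h$. For $k\le j\le t$,
\begin{equation}\label{expand}
\xi(t)=\Phi(t,j)\xi(j)+\sum_{a=j}^{t-1}\Phi(t,a+1)\bar Bu(a-h).
\end{equation}
All inputs here are $\G_j$-measurable. The input $u(a-h)$ reaches the plant at time $a+r+1$. Hence $\Phi(t,a+1)\bar B$ depends only on $\theta(a+r+1),\dots,\theta(t-1)$, and it is constant if this list is empty.

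Take $j=k$. The pair $(\Phi(t,a+1)\bar B,\theta(t))$ involves only modes from time $k+r$ on. By \eqref{blocks}, the conditional mean of $\Phi(t,a+1)\bar B$ given $\G_k$ and $\theta(t)=i$ is block $i$ of $\cA^{t-a-1}\cB_c$, where $c$ is the class of $\theta(a+1)$. This proves the statement about $z(k)$.

The same argument gives $\Psi_l^h\bar B=\cA^h\cB_c$ for $l\in C_c$. Substitution in \eqref{pred} then yields
\[
z(k+1)=\bar z(k)+D_{h+1}(\theta(k),\theta(k+1))\xi(k),
\]
and \eqref{id2} follows from \eqref{center}.

For \eqref{id1}, let $\xi_j=\E[\xi(t)\mid\G_j,\theta(t)]$ for $k\le j\le t-r$. If $j=t-s$ with $r<s\le h$, the coefficients of the sum in \eqref{expand}, jointly with $\theta(t)$, are independent of $\G_{j+1}$. That sum therefore cancels in $\xi_{j+1}-\xi_j$, which equals block $\theta(t)$ of $D_s(\theta(j),\theta(j+1))\xi(j)$. If $j=t-r$, the coefficients are constant, so
\[
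\xi(t)-\xi_j=\big(\Phi(t,j)-\E[\Phi(t,j)\mid\theta(j),\theta(t)]\big)\xi(j).
\]
These increments and $\xi_k$ add up to $\xi(t)$. They are orthogonal for the weight $X_{\theta(t)}$, because every conditioning includes $\theta(t)$. Since $\theta(t)$ has law $\mu$ and is independent of $\G_{t-r}$, their weighted second moments are the terms of \eqref{id1}. \hfill$\square$

\section{Proof of Theorem 1}

\emph{Proof}. Write $\cM=\cM_{h+1}$ and $\cR(Z)=\cA'Z\cA-\sum_cK_c'W_cK_c$, with $K_c,W_c$ given by \eqref{are3}. Let $Z\ge0$ be block diagonal with respect to the classes. Then $\cR(Z)$ is block diagonal as well, and for $z$ supported on $C_c$,
\begin{equation}\label{square}
(\cA z+\cB_{c+1}u)'Z(\cA z+\cB_{c+1}u)+u'Ru=z'\cR(Z)z+(u+K_cz)'W_c(u+K_cz).
\end{equation}
Minimizing over $u$ shows that $\cR$ is monotone and that $0\le\cR(Z)\le\cA'Z\cA$.

Consider positive semi-definite sequences that satisfy, at time $k$,
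\begin{equation}\label{tv}
\begin{split}
X(k+h)&=\bar Q+\sum_{s=r}^h\cN_s(X(k+h+s))+\cM(Z(k+h+1)),\\
Z(k)&=\hat X(k+h)+\cR(Z(k+1)).
\end{split}
\end{equation}
Define the Lyapunov function
\[
V(k)=\E[z(k)'Z(k)z(k)]+\sum_{j=k}^{k+h-1}[\cM(Z(j+1))]_j+\sum_{s=r}^h\sum_{j=k+h-s}^{k+h-1}[\cN_s(X(j+s))]_j.
\]
Every term is nonnegative, and $V(0)$ does not depend on the control. Use \eqref{id2} and \eqref{square} on the first term, telescope the two sums, and apply \eqref{id1} to $X(k+h)$. This gives
\begin{equation}\label{lyap}
\begin{split}
V(k)-V(k+1)={}&\E[x(k+h)'Qx(k+h)+u(k)'Ru(k)]\\
&-\E[(u(k)+K_{c_k}z(k))'W_{c_k}(u(k)+K_{c_k}z(k))],
\end{split}
\end{equation}
where $K_c,W_c$ are computed from $Z(k+1)$.

\emph{Sufficiency and optimality}. Use a solution of the CARE as a constant sequence. Under \eqref{opt}, summing \eqref{lyap} shows that $J<\infty$. Since $Q,R>0$, the controller is stabilizing. Any admissible control with $J<\infty$ has $V(k)\to0$, and so
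\[
J=\sum_{k=0}^{h-1}\E[x(k)'Qx(k)]+V(0)+\sum_{k=0}^\infty\E[(u(k)+K_{c_k}z(k))'W_{c_k}(u(k)+K_{c_k}z(k))].
\]
Only the last sum depends on the control. Thus \eqref{opt} is optimal.

\emph{Necessity}. Put $X^T=0$ and $Z^T=0$ for integers $T<0$. For $T\ge0$ define
\[
X^T=\bar Q+\sum_{s=r}^h\cN_s(X^{T-s})+\cM(Z^{T-h-1}),\qquad Z^T=\hat X^T+\cR(Z^{T-1}).
\]
By induction both sequences are nondecreasing, and $Z^T$ is block diagonal with respect to the classes. It suffices to show that they are bounded, since their limits then solve the CARE.

The choice $X(k+h)=X^{T-k}$, $Z(k)=Z^{T-k}$ satisfies \eqref{tv} for $0\le k\le T$ and gives $V(T+1)=0$. By \eqref{lyap}, $V(0)$ is at most the cost of a stabilizing controller, whatever $T$ is. Take $\theta(0)$ and $\xi(0)$ arbitrary and $u(-h)=\dots=u(-1)=0$. Then $z(0)=\Psi^h_{\theta(0)}\xi(0)$ and $\xi(h)=\Phi(h,0)\xi(0)$. The definition of $V$, the inequality $Z^T\ge\hat X^T$ and \eqref{id1} show that each of
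\[
z(0)'Z^Tz(0),\qquad[\cM(Z^{T-1})]_0,\qquad[X^T]_h
\]
is at most $V(0)$. Hence $(\Psi_j^h)'Z^T\Psi_j^h$, $\cM(Z^T)$ and $\cL^h(X^T)$ are bounded in $T$.

By Lemma 3 and monotonicity,
\[
X^T\le\bar Q+\sum_{s=r}^h\cL^s(X^T)+\cM(Z^T).
\]
For each $a\ge h$ the sequence $\cL^a(X^T)$ is bounded. Apply $\cL^a$ to the last inequality for $a=h-1,\dots,0$ in turn. Since $r\ge1$, this shows that $X^T$ is bounded. Finally, iterating $Z^T\le\hat X^T+\cA'Z^T\cA$ gives
\[
Z^T\le\sum_{a=0}^{h-1}(\cA^a)'\hat X^T\cA^a+(\cA^h)'Z^T\cA^h.
\]
The last matrix is positive semi-definite, with bounded diagonal blocks $\mu_j^2(\Psi_j^h)'Z^T\Psi_j^h$. So $Z^T$ is bounded.

\emph{Order}. The matrix $K_c$ vanishes on blocks outside $C_c$. For $1\le j\le h$, the gain of $u(k-j)$ in \eqref{opt} therefore equals $K_{c_k}\cA^{j-1}\sum_c\cB_c$. The characteristic polynomial of $\cA$, followed by $r+1$ zero coefficients, gives \eqref{rec} with $\nu=NL+r+1$. \hfill$\square$

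\section{Proof of Theorem 2}

\emph{Proof}. We have $H_s(a,i)=\sum_l\lambda_{il}H_{s+1}(a,l)$, so the auxiliary transition probabilities add up to one. Also $H_0(a,a)=1$, and $\beta^{-2}\le H_s\le\beta^2$ by \eqref{mix}. From $(0,a,a)$ the auxiliary chain is at $(0,j,j)$ after $M$ steps with probability
\[
(\Pi^M)_{aj}H_M(a,j)=\pi_j.
\]
Each triple $(s,a,i)$ can be reached from $(0,a,a)$. So the chain is irreducible with period $M$, and its classes are given by $s$. From any triple it reaches the class $s=0$ within $M$ steps, and $M$ steps later it has the stationary law of that class. Assumption 2 therefore holds with $r=2M$.

Start the auxiliary chain at $(0,\theta(0),\theta(0))$, and write $\E^\sharp$ for expectation under it. The ratios $H_{s+1}/H_s$ telescope within each block of $M$ steps. Hence the probability of a path $\theta(0),\dots,\theta(k)$ is its true probability times $\lceil k/M\rceil\le k$ values of $H$. For every nonnegative function $f$ of this path,
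\begin{equation}\label{compare}
\beta^{-2k}\E f\le\E^\sharp f\le\beta^{2k}\E f.
\end{equation}
Also, along each path, $(x,u)$ is a trajectory of a plant $(A,B)$ if and only if
\begin{equation}\label{scale}
\tilde x(k)=\beta^kx(k),\qquad\tilde u(k)=\beta^{k+d+1}u(k)
\end{equation}
is a trajectory of $(\beta A,B)$.

1) Take a trajectory of $(\beta^2A,B)$ that is square summable under $\E$, and undo the scaling \eqref{scale} once. By \eqref{compare}, the result is a trajectory of $(\beta A,B)$ that is square summable under $\E^\sharp$. This handles all initial data with $s=0$. For $s\ne0$, apply zero control until $s=0$ and restart from the data reached, of which there are finitely many. Lemma 1 and Theorem 1 now give a solution.

2) Under \eqref{near}, the pair \eqref{scale} is the closed loop trajectory of $(\beta A,B)$ with the controller \eqref{opt}. It is square summable under $\E^\sharp$ by Theorem 1. By \eqref{compare}, $(x,u)$ is square summable under $\E$.

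There are at most $ML^2$ auxiliary modes, and $N=n+(2M+1)m$. So the matrices and the predictor of Theorem 1 have order $O(M^2)$. Multiplying $K^j$ by $\beta^{-j}$ does not change the order. \hfill$\square$

\section{Proof of Lemma 4}

\emph{Proof}. Let $\nabla_0=\E$ and $\nabla_j=\E[\,\cdot\mid\G_j]-\E[\,\cdot\mid\G_{j-1}]$ for $j\ge1$. Let $\cH_0\subset\cH$ be the closed subspace on which $\E[w(k)\mid\G_{k-1}]=0$ for all $k\ge1$. Define
\[
(\cD w)(j)=2^j\nabla_j\sum_{k\ge0}2^{-k}w(k)=\sum_{k\ge j}2^{j-k}\nabla_jw(k).
\]
The Cauchy--Schwarz inequality and the orthogonality of the $\nabla_j$ give $\|\cD w\|^2\le\frac43\|w\|^2$. The operator $\cD$ maps $\cH$ into $\cH_0$, is the identity on $\cH_0$, and satisfies $\cD S=\frac12\cD$. Also, $\cD w=0$ if and only if $\sum_k2^{-k}w(k)=0$ almost surely.

For $f\in\cH_0$, the sequence $w=\frac34(I-S/2)^{-1}f$ satisfies $\cD w=f$ and $\|w\|^2=\frac34\|f\|^2$. The operator $\psi(S)$ has a bounded inverse, and $\cD\psi(S)=\psi(1/2)\cD$. Therefore
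\begin{equation}\label{minimum}
\min\{\|\psi(S)u_1\|^2:\ u_1\in\cH,\ \cD u_1=-2^df\}=\Gamma\|f\|^2,
\end{equation}
and a minimizer can be chosen linearly in $f$.

Let $u\in\cH^2$ and let the initial data be arbitrary. The filter state and $e$ are square summable. By \eqref{eta}, $\eta\in\cH$ if and only if
\[
2\eta(0)+\sum_{k\ge0}2^{-k}\big(u_1(k-d)+\delta e(k)\big)=0.
\]
Indeed, the left side is the mean square limit of $2^{1-k}\eta(k)$. If it vanishes, then $\eta(k)=-\sum_{j\ge k}2^{k-j-1}(u_1(j-d)+\delta e(j))$, which is square summable. Let $e_u\in\cH_0$ be the output from zero initial data. The condition becomes
\begin{equation}\label{balance}
2^{-d}\cD u_1+\delta e_u+f_0=0,
\end{equation}
where $f_0\in\cH_0$ depends on the initial data and not on the control.

Suppose that the plant is stabilizable. Take $\eta(0)=1/2$, with zero filter state and zero initial inputs. Then $f_0$ is the unit impulse at time $0$, which is orthogonal to $e_u$. By \eqref{form}, \eqref{minimum} and \eqref{balance},
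\[
\|e_u\|^2\ge\Gamma(1+\delta^2\|e_u\|^2).
\]
Since $\Gamma>0$, this forces $\delta^2\Gamma<1$.

Conversely, let $\delta^2\Gamma<1$. For $f\in\cH_0$, take the minimizer $u_1$ in \eqref{minimum}, put $u_2=Yu_1$, and set $Tf=e_u$. Then $T$ is linear on $\cH_0$ and $\|Tf\|^2=\Gamma\|f\|^2$. So $f=\delta Tf+f_0$ has a solution for every $f_0$, and its control satisfies \eqref{balance}. Lemma 1 completes the proof. \hfill$\square$

\section{Proof of Lemma 5}

\emph{Proof}. We use repeatedly that, for any function $b$ and any $l\ge1$, the map
\[
w\mapsto b(\theta(k-l),\dots,\theta(k))\,w(k-l)
\]
is a filter whose dimension depends only on $L$, $l$ and the dimension of $w$. To see this, let $\mathbf e_i$ be the unit vectors of $\mathbb R^L$. Take states $w_1(k+1)=\mathbf e_{\theta(k)}\otimes w(k)$ and $w_{j+1}(k+1)=\mathbf e_{\theta(k)}\otimes w_j(k)$ for $j<l$, and read the output from $w_l(k)$ and $\theta(k)$.

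\emph{Step 1: a normalized innovation}. Let $\mathcal V\subset\mathbb R^L$ be the range of $\Pi^L$. The matrix $\Pi$ maps $\mathcal V$ bijectively onto itself. By hypothesis there is an eigenvector $\varphi$ with eigenvalue $\lambda$, where $0<|\lambda|<1$. Its real and imaginary parts belong to $\mathcal V$, and
\[
\pi\big(\Pi|\varphi|^2-|\Pi\varphi|^2\big)=(1-|\lambda|^2)\,\pi|\varphi|^2>0.
\]
So one of these parts, denoted by $\phi$, has a conditional variance $\sigma=\Pi(\phi^2)-(\Pi\phi)^2\ge0$ that is not identically zero. Choose $l\ge L+1$ such that $\Pi^{l-1}$ has positive entries. Then $g=\Pi^{l-1}\sigma$ is positive everywhere. For $k\ge l$ put
\[
\omega(k)=\frac{\phi(\theta(k))-(\Pi\phi)(\theta(k-1))}{g(\theta(k-l))}.
\]
The Markov property gives
\begin{equation}\label{omega}
\begin{gathered}
\E[\omega(k)\mid\G_{k-1}]=0,\qquad\E[\omega(k)\phi(\theta(k))\mid\G_{k-l}]=1,\\
\E[\omega(k)^2\mid\G_{k-l}]=1/g(\theta(k-l)).
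\end{gathered}
\end{equation}

\emph{Step 2: two predictions whose product contains the delay}. Let $u\in\cH^2$ and $v(k)=u_1(k-d)$. Choose $f\in\mathcal V$ with $\Pi^df=\phi$. Define filters with zero initial state by
\begin{align*}
y_1(k)&=\tfrac12y_1(k-1)+2^d\omega(k)v(k-l),\\
y_2(k)&=f(\theta(k))v(k-l)-\tfrac12(\Pi f)(\theta(k))v(k-l+1).
\end{align*}
Let $\hat y_j(k)=\E[y_j(k+d)\mid\G_k]$. The terms driving $y_1$ are martingale differences, so $\hat y_1=2^{-d}y_1$. Thus
\begin{align*}
\hat y_1(k)-\tfrac12\hat y_1(k-1)&=\omega(k)u_1(k-l-d),\\
\hat y_2(k)&=\phi(\theta(k))u_1(k-l)-\tfrac12(\Pi\phi)(\theta(k))u_1(k-l+1).
\end{align*}
In $\E[\hat y_1(k)\hat y_2(k)]$ we may replace $(\Pi\phi)(\theta(k))$ by $\phi(\theta(k+1))$. Shifting the index in that term and using \eqref{omega}, we obtain
\begin{equation}\label{key}
\langle\hat y_1,\hat y_2\rangle=\sum_k\E\big[(\hat y_1(k)-\tfrac12\hat y_1(k-1))\phi(\theta(k))u_1(k-l)\big]=\langle u_1,S^du_1\rangle.
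\end{equation}

\emph{Step 3: the remaining terms are local}. Put $\bar v(k)=\col\{v(k),\dots,v(k-l)\}$. Call a quadratic form in $u_1$ local if it equals $\sum_k\E[\bar v(k)'N_{\theta(k)}\bar v(k)]$ for symmetric matrices $N_i$ that do not depend on $\theta(0)$. The forms $\|y_2\|^2$ and $\langle u_1,Su_1\rangle$ are clearly local. So are $\|y_1\|^2$ and $\|\hat y_1\|^2$, since \eqref{omega} gives
\[
\|\hat y_1\|^2=4^{-d}\|y_1\|^2=\tfrac43\sum_k\E[v(k)^2/g(\theta(k))].
\]
For $\|\hat y_2\|^2$, let $\bar u(j)=\col\{u_1(j),u_1(j-1)\}$. Then $\hat y_2(j+l-1)^2=\bar u(j)'U(\theta(j+l-1))\bar u(j)$ for a symmetric matrix function $U$ of the mode. Let $\Pi$ act on such functions entry by entry. The entries of $\Pi^{l-1}U$ lie in $\mathcal V$, so $\Pi^{l-1}U=\Pi^d\tilde U$ for a symmetric $\tilde U$. Conditioning on $\G_j$ gives
\[
\|\hat y_2\|^2=\sum_j\E[\bar u(j)'\tilde U(\theta(j+d))\bar u(j)].
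\]
This is local, because $\bar u(j)=\col\{v(j+d),v(j+d-1)\}$. Hence
\[
\Lambda(u_1)=2\|y_1\|^2+2\|y_2\|^2-\|\hat y_1\|^2-\|\hat y_2\|^2+2\alpha\langle u_1,Su_1\rangle
\]
is local, with matrices $N_i$, say. Choose $t_0>2+2\alpha$ so large that $\frac{t_0}{l+1}I-N_i=F_i'F_i$ for square matrices $F_i$. Define the filter output
\[
\bar y(k)=\col\{y_1(k)+y_2(k)-u_2(k-d),\ y_1(k)-y_2(k),\ F_{\theta(k)}\bar v(k),\ \gamma v(k)\}\in\mathbb R^{l+4}.
\]
Since $u_2(k)$ is $\G_k$-measurable, the first component has squared norm
\[
\|u_2-\hat y_1-\hat y_2\|^2+\|y_1+y_2\|^2-\|\hat y_1+\hat y_2\|^2.
\]
The third has squared norm $t_0\|u_1\|^2-\Lambda(u_1)$. Adding the four components and using \eqref{key} gives
\begin{align*}
\|\bar y\|^2&=\|u_2-\hat y_1-\hat y_2\|^2+(t_0+\gamma^2)\|u_1\|^2-2\langle u_1,S^du_1\rangle-2\alpha\langle u_1,Su_1\rangle\\
&=\|u_2-\hat y_1-\hat y_2\|^2+\|\psi_{t_0+\gamma^2}(S)u_1\|^2.
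\end{align*}
The last equality holds because $S$ is an isometry.

\emph{Step 4: a scalar martingale difference with the same norm}. Since $L\ge2$ and $\Pi$ is ergodic, some mode $i_*$ has at least two successors. From any mode there are at least $L^{a-1}$ paths of positive probability that reach $i_*$ in $a(l-1)$ steps, because the modes at intermediate multiples of $l-1$ can be prescribed freely. So there is $\tau\ge2$, depending only on $\Pi$, such that from each mode we can select $l+4$ distinct such paths with $\tau-1$ steps.

For $1\le j\le l+4$, let $b_j(i_0,\dots,i_\tau)$ vanish unless $(i_0,\dots,i_{\tau-1})$ is the $j$th path selected for $i_0$. On that path, take a function of $i_\tau$ with conditional mean zero, scaled so that $b_j$ has second moment one given $i_0$. Put $e(k)=0$ for $k<\tau$ and
\[
e(k)=\sum_{j=1}^{l+4}b_j(\theta(k-\tau),\dots,\theta(k))\,\bar y_j(k-\tau),\qquad k\ge\tau.
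\]
Then $\E[e(k)\mid\G_{k-1}]=0$. The $b_j$ have disjoint supports, so $\|e\|=\|\bar y\|$. This proves \eqref{form} with $\kappa=1$ and $Yu_1=\hat y_1+\hat y_2$.

The map from $u(k-d)$ to $e(k)$ is a connection of filters whose dimensions depend only on $L,l,\tau$, and hence only on $\Pi$. The parameter $\gamma$ appears only as an input coefficient of the first state of the filter in Step 4. \hfill$\square$

\section{Proof of Lemma 6}

\emph{Proof}. With $w=\zeta+\zeta^{-1}$ we have $P(\zeta)-P(1)=(w-2)(U(w)+\alpha)$, where $U$ is a polynomial of degree $d-1$ that does not involve $\alpha$. For all but finitely many $\alpha$, the roots of $U+\alpha$ are simple and different from $\pm2$. Fix such an $\alpha>0$. The equation $P(\zeta)=P(1)$ then has the double root $\zeta=1$ and $2d-2$ simple roots.

For $t>2+2\alpha$ the equation $P(\zeta)=t$ has no root on the unit circle. Its roots are $\zeta_j^{\pm1}$, $1\le j\le d$, with $|\zeta_j|<1$. The polynomial $\psi_t$ is a constant times $\prod_j(1-\zeta_j\zeta)$. Comparing the coefficients of $\zeta^d$ in $\psi_t(\zeta)\psi_t(1/\zeta)=t-P(\zeta)$ gives
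\begin{equation}\label{product}
\psi_t(1/2)^2=(-1)^{d+1}\prod_{j=1}^d\chi(\zeta_j),\qquad\chi(\zeta)=\frac{(1-\zeta/2)^2}{\zeta}.
\end{equation}
This is a symmetric function of the roots inside the circle, so it is real analytic in $t$.

The polynomial $\zeta^dP(\zeta)-t\zeta^d$ has degree one in $t$, with coprime coefficients. It is therefore irreducible, and analytic continuation in $t$ permutes its $2d$ roots transitively. Continuation also preserves the division of the roots into reciprocal pairs. A small loop around $t=P(1)$ exchanges the two roots near $1$, which are reciprocal, and fixes the others. Conjugating this exchange, we obtain for each $j$ a continuation that exchanges $\zeta_j$ and $1/\zeta_j$ and fixes all other roots. So all $2^d$ products $(-1)^{d+1}\prod_j\chi(\zeta_j^{\pm1})$ are branches of \eqref{product}.

These branches are distinct. Indeed, let
\[
\varrho(\zeta)=\frac{\chi(1/\zeta)}{\chi(\zeta)}=\Big(\frac{2\zeta-1}{2-\zeta}\Big)^2,
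\]
so that $\varrho(1/\zeta)=1/\varrho(\zeta)$. If two branches agreed, we would have $\prod_{j\in I}\varrho(\zeta_j)^{\pm1}\equiv1$ for a nonempty set $I$ and some choice of signs. Applying the exchange for one $j\in I$ and dividing would give $\varrho(\zeta_j)^2\equiv1$. This is impossible, since neither $\varrho$ nor $\zeta_j(t)$ is constant. A function with $2^d$ distinct branches has degree at least $2^d$ over $\mathbb C(t)$. \hfill$\square$

\section{Proof of Theorem 3}

\emph{Proof}. 1) Assumption 2 holds with $p=1$ and $r=L$. For $d\ge2L+1$, apply Theorem 1 with $Q=I$ and $R=I$. The equations \eqref{are1}--\eqref{are3}, together with nonnegativity of the principal minors of $X_i$ and $Z$, form an exact test. Its number of unknowns is independent of $d$, and its degree is $O(d)$. For the finitely many smaller delays, use Lemma 1 with the gains as unknowns, and note that every controller has order at most $2L$.

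2) Take $\alpha$ from Lemma 6. Join the filters of Lemma 5 to the state \eqref{eta}, and add zero states and unused inputs to reach the dimensions $n$ and $m$. This gives a family of plants that is affine in $(\delta,\gamma)\in\mathbb R^2$. By Lemma 4, its stabilizable members form the set
\[
\Omega=\{(\delta,\gamma):\ \delta^2\,\Gamma(t_0+\gamma^2)<1\}.
\]

We claim that every description of $\Omega$ by a finite Boolean combination of polynomial equations and inequalities in $(\delta,\gamma)$ has degree at least $2^{d-1}$. Let $\Delta_0$ be its degree, and disregard the polynomials that vanish identically. Each point of the curve
\[
\delta(\gamma)=\Gamma(t_0+\gamma^2)^{-1/2}
\]
lies on the boundary of $\Omega$. So at each such point one of the remaining polynomials vanishes, for otherwise all their signs would be locally constant. The curve is analytic and the polynomials are finitely many. Hence one of them vanishes on the whole curve, and $\delta(\gamma)$ has degree at most $\Delta_0$ over $\mathbb C(\gamma)$. With $t=t_0+\gamma^2$, the field $\mathbb C(\gamma)$ has degree two over $\mathbb C(t)$. So $\Gamma=\delta^{-2}$ has degree at most $2\Delta_0$ over $\mathbb C(t)$. Lemma 6 gives $2\Delta_0\ge2^d$, which proves the claim.

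Restricting an exact test for $\Sigma_d$ to the affine family does not raise its degree. If $q=0$, the claim gives (a). If $q\ge1$, Lemma 2 and the claim give $\Delta^{Cq}\ge2^{d-1}$, which is (b).

For (c), suppose that predictors of order at most $\nu<d$ stabilize all of $\Sigma_d$. In \eqref{rec}, let $c_a$ be the last nonzero coefficient and normalize it to one. The recurrence then expresses $K_i^{a+1},\dots,K_i^{a+d-\nu}$ as polynomials of degree at most $d+1$ in $c_0,\dots,c_{a-1}$ and $K_i^1,\dots,K_i^a$. The gain $K_i^0$ and the other $\nu$ gains are free. Substitute these expressions in the inequalities of Lemma 1, and take the disjunction over $a=0,\dots,\nu$. The result is an exact test of degree $O(d^5)$ with at most $\nu+Lm(n+\nu m)$ unknowns. By (b), there is $b_1>0$ such that $\nu>b_1d/\log d$ for all large $d$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{CWC86} H. J. Chizeck, A. S. Willsky and D. Castanon, Discrete-time Markovian-jump linear quadratic optimal control, \emph{Int. J. Control}, 43 (1986), 213--231.

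\bibitem{CFM05} O. L. V. Costa, M. D. Fragoso and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}, Springer, 2005.

\bibitem{Smith59} O. J. M. Smith, A controller to overcome dead time, \emph{ISA Journal}, 6 (1959), 28--33.

\bibitem{MO79} A. Manitius and A. W. Olbrot, Finite spectrum assignment problem for systems with delays, \emph{IEEE Trans. Autom. Control}, 24 (1979), 541--553.

\bibitem{Art82} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Autom. Control}, 27 (1982), 869--879.

\bibitem{ZLXF15} H. Zhang, L. Li, J. Xu and M. Fu, Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise, \emph{IEEE Trans. Autom. Control}, 60 (2015), 2599--2613.

\bibitem{HLZ18} C. Han, H. Li and H. Zhang, Optimal control for discrete-time Markov jump linear system with control input delay, arXiv:1808.06228, 2018.

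\bibitem{HLZ19} C. Han, H. Li and H. Zhang, Optimal stabilization control for discrete-time Markov jump linear system with control input delay, arXiv:1902.06235, 2019.

\bibitem{LHZ18} H. Li, C. Han and H. Zhang, Stabilization for networked control systems with simultaneous input delay and Markovian packet losses, arXiv:1808.06777, 2018.

\bibitem{LLZ20} H. Li, X. Li and H. Zhang, Optimal control for discrete-time NCSs with input delay and Markovian packet losses: hold-input case, arXiv:2010.07461, 2020.

\bibitem{LLS24} J. Li, J. Lu and W. Su, Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback, arXiv:2402.04074, 2024.

\bibitem{Avg24} \emph{Average predictor-feedback control design for switched linear systems}, arXiv:2410.22044, 2024.

\bibitem{ZCYL26} Y. Zhang, Y. Cao, H. Yu and L. Liu, Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay, arXiv:2607.02081, 2026.

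\bibitem{Bra05} R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, \emph{Probab. Surveys}, 2 (2005), 107--144.

\bibitem{WB71} J. C. Willems and G. L. Blankenship, Frequency domain stability criteria for stochastic systems, \emph{IEEE Trans. Autom. Control}, 16 (1971), 292--299.

\bibitem{Elia05} N. Elia, Remote stabilization over fading channels, \emph{Systems Control Lett.}, 54 (2005), 237--249.

\bibitem{AHKY09} H. Anai, S. Hara, M. Kanno and K. Yokoyama, Parametric polynomial spectral factorization using the sum of roots and its application to a control design problem, \emph{J. Symbolic Comput.}, 44 (2009), 703--725.

\bibitem{GPT13} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.}, 38 (2013), 248--264.

\bibitem{BPR06} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

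\end{thebibliography}

\end{document}
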